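# Value Convergence under Dynamic Knowledge Injection: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

DynamicHedgeAIXI, an approximation of AIXI due to Yang-Zhao, Ng and Hutter, mixes over environment models that arrive and depart over time. Its main guarantee bounds the cumulative squared value error by $2H^3r_{\max}^2\log(1/w(\mu))$. We show that this guarantee is false as stated, already for two fixed models and one action. We then prove two corrected versions using only Pinsker's inequality and a telescoping sum. The first keeps the original hypotheses and changes the agent so that it scores models on their predicted returns. It gives the stated bound for every $H\ge2$, and its proof is one paragraph. The second keeps the original agent, assumes that its update is an exact Bayesian update, and pays for removals of models. Examples show that neither this assumption nor this cost can be dropped.

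## 1 Introduction

AIXI (Hutter 2005) plans against a Bayesian mixture of environments. Its value estimates converge along its own trajectory for a simple reason. Whenever the mixture misjudges the future, the expected log-weight of the true environment rises, and that weight is bounded.

Yang-Zhao, Ng and Hutter (2024), henceforth YNH, let an operator add and remove models while the agent runs. Their main result, Theorem 2 of their paper, asserts that

$$
\mathcal E_T:=\sum_{t=1}^T\mathbb E\Big[\big(V_\xi(h_{<t})-V_{\mu_t}(h_{<t})\big)^2\Big]\le 2H^3r_{\max}^2\log\frac1{w(\mu)}.\tag{1}
$$

Here $V_\xi$ is the agent's value estimate at horizon $H$, $\mu_t$ is the true model at time $t$, and $w(\mu)$ is the prior weight of the sequence of true models. For $k$ switches of the true model and $N$ models in all, they deduce

$$
\mathcal E_T\le4kH^3r_{\max}^2\log N.\tag{2}
$$

**We do not prove (1) as printed, because it is false.** The agent scores a model only on its prediction of the current reward. A model with correct rewards and wrong transitions is never penalised, so $\mathcal E_T$ can grow linearly while the right side of (1) stays constant. Section 5 gives this counterexample and several others.

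We prove two replacements.

- **Same hypotheses, corrected loss (Theorem 1).** If models are scored on the return, then (1) holds for all $H\ge2$, with arbitrary models, policies, arrivals and removals. For $H\le1$ the printed constant is too small.
- **Same agent, corrected hypotheses (Theorem 2).** If the update is exactly Bayesian and models are removed only when the true model switches, then (1) holds for all $H\ge3$. A bound of the same form holds for every $H$ and every schedule, with each further removal time costing as much as a switch.

### Related Work

The use of a bounded log-likelihood ratio to control squared prediction errors goes back to Solomonoff (1978). Hutter (2005) and Veness et al. (2011) apply it to values for a fixed model class. The argument of YNH is the only one we know of for (1), and we know of no earlier correction.

The specialist update and its conservation of total weight are due to Freund et al. (1997). We use the rescaled weights found in Chernov and Vovk (2009). Mourtada and Maillard (2017) treat growing sets of experts and note that inactive specialists keep their normalised weight under log loss.

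Weinberger and Ordentlich (2002) handle delayed feedback with interleaved copies of a forecaster, and Korotin, V'yugin and Burnaev (2017) combine interleaving with abstaining experts. Closest to our corrected agent is AIQI (Kim and Lee 2026), which keeps one Bayesian mixture of return predictors for each phase of a period and is analysed asymptotically for fixed classes. Theorem 1 combines these known devices. To our knowledge, the counterexamples and the treatment of arrivals inside the planning window in Theorem 2 are new.

## 2 Background and Notation

### General Reinforcement Learning

The action, observation and reward sets are finite. Write $z_t=a_to_tr_t$ for step $t$ and $h_{<t}=z_1\cdots z_{t-1}$ for the history. The *return* at time $t$ is

$$
G_t=r_t+\dots+r_{t+H}.
$$

As in YNH, it has $H+1$ terms. YNH leave $r_{\max}$ undefined. We take rewards to lie in $[0,r_{\max}]$ with $r_{\max}>0$, although any interval of that length will do. Logarithms are natural.

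### Abstract Environment Models

Each model $i$ in YNH is a possibly time-dependent MDP on a state abstraction, with its own policy $\pi_i$. For their analysis they represent it by a kernel $\rho_i$ on observations and rewards. We use only the resulting law of one step,

$$
P_i(aor\mid h)=\pi_i(a\mid h)\,\rho_i(o\mid ha)\,\rho_i(r\mid hao),
$$

and allow it to depend on the history in any way. The value of model $i$ is $V_i(h_{<t})=\mathbb E_{P_i}[G_t\mid h_{<t}]$.

### Two Standard Tools

Let $D$ denote relative entropy. Pinsker's inequality states that $\|p-q\|_1^2\le2D(p\|q)$ for distributions on a finite set (Cover and Thomas 2006, Lemma 11.6.1). If $f$ takes values in an interval of length $\Delta$, subtracting the midpoint of that interval gives

$$
(\mathbb E_pf-\mathbb E_qf)^2\le\tfrac12\Delta^2D(p\|q).\tag{3}
$$

We also use the telescoping identity, valid for all $b\le c$ and $n\ge0$:

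$$
\sum_{t=b}^{c}(u_{t+n}-u_t)=\sum_{s=0}^{n-1}(u_{c+1+s}-u_{b+s}).\tag{4}
$$

## 3 Dynamic Knowledge Injection

### The Specialists Setting

Fix finite sets $M_1,\dots,M_T$ of active models, called *specialists*. Each specialist $i$ is active on one interval of time, starting at $\tau_i$. Let $\bar M_T=\bigcup_tM_t$ and $N=|\bar M_T|$.

In round $t$, each active specialist gives a distribution $x_{t,i}$ for an outcome $y_t$. Given weights $v_t=(v_{t,i})_{i\in\bar M_T}$, put

$$
W_t=\sum_{i\in M_t}v_{t,i},\qquad \hat w_{t,i}=\frac{v_{t,i}}{W_t},\qquad x_t=\sum_{i\in M_t}\hat w_{t,i}\,x_{t,i}.
$$

### Incorporating New Models

*DynamicHedge with delay $n\ge1$* starts from $v_1=\dots=v_n=\mathbf 1$ and sets

$$
v_{t+n,i}=\begin{cases}v_{t,i}\,\dfrac{x_{t,i}(y_t)}{x_t(y_t)}&\text{if } i\in M_t,\\[2mm] v_{t,i}&\text{if } i\notin M_t.\end{cases}\tag{5}
$$

If a denominator vanishes, it sets $v_{t+n}=v_t$.

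For $n=1$ this is the algorithm analysed by YNH, with log loss, learning rate $1$ and unit prior weights. They multiply a weight $w_{t,i}$ by $x_{t,i}(y_t)$ when $i$ is active and, under their abstention convention, by $x_t(y_t)$ otherwise. Thus $v_{t,i}=w_{t,i}/\prod_{s<t}x_s(y_s)$, and all normalised weights agree.

**Proposition 1.** *Update (5) satisfies*

$$
\sum_{i\in M_t}v_{t+n,i}=W_t,\qquad \sum_{i\in\bar M_T}v_{t,i}=N,\qquad v_{t,i}=1\ \text{ for } t<\tau_i+n.
$$

*Proof.* The first identity follows from the definition of $x_t$. The other two follow by induction, because inactive weights do not change. ∎

## 4 DynamicHedgeAIXI Agent

The agent's value estimate is

$$
V_\xi(h_{<t})=\sum_{i\in M_t}\hat w_{t,i}V_i(h_{<t}).
$$

We consider two ways of producing the weights.

| Agent | Outcome $y_t$ | Forecast $x_{t,i}$ | Delay $n$ |
|---|---|---|---|
| Original (YNH) | $r_t$ | $\rho_i(\cdot\mid h_{<t}a_to_t)$ | $1$ |
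| Return-scored | $G_t$ | law of $G_t$ under $P_i$ given $h_{<t}$ | $H+1$ |

The delay is the time needed to observe the outcome, so in both cases $v_t$ is a function of $h_{<t}$.

### Properties

**Definition 1 (Exact mixture).** Let $\lambda(\cdot\mid h_{<t})=\sum_{i\in M_t}\hat w_{t,i}P_i(\cdot\mid h_{<t})$. An agent with delay $1$ is *exact* if, almost surely, for all $t$ and all $i\in M_t$,

$$
v_{t+1,i}\,\lambda(z_t\mid h_{<t})=v_{t,i}\,P_i(z_t\mid h_{<t}).\tag{6}
$$

This is Bayes' rule for the same laws that define the values. YNH describe their mixture as an exact Bayesian one, but (6) need not hold for it.

The original agent is exact whenever the active specialists agree on the law of $a_to_t$ given $h_{<t}$, since that common factor cancels. An agent that scores the whole step $y_t=z_t$ is exact for arbitrary specialists.

### Value Convergence

**Definition 2 (Admissible sequence, after YNH).** A sequence of specialists $\mu_t\in M_t$ is *admissible* if $\mu_t\ne\mu_{t-1}$ implies $\mu_t\notin M_{t-1}$.

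The $k$ switching times divide $[1,T]$ into $k+1$ *segments*. On each segment one specialist $j$ is true, and the segment starts at $\tau_j$. As in the proof given by YNH, histories are generated by the true specialist and its policy, so $z_t\sim P_{\mu_t}(\cdot\mid h_{<t})$.

YNH define $w(\mu)$ as the product, over the $k+1$ true specialists $j$, of $w_{\tau_j,j}/\sum_{i\in\bar M_T}w_{\tau_j,i}$. By Proposition 1, each factor equals $1/N$ for either agent. Hence

$$
\log\frac1{w(\mu)}=(k+1)\log N.\tag{7}
$$

**Theorem 1.** *For any specialists, policies and schedule $(M_t)$, any admissible $\mu$ and any $H\ge0$, the return-scored agent satisfies*

$$
\mathcal E_T\le\tfrac12(H+1)^3r_{\max}^2\log\frac1{w(\mu)}.
$$

*In particular, (1) holds for every $H\ge2$.*

For agents with delay $1$, removals matter. Let $m$ be the number of times $t\in[2,T]$, other than switching times, at which $M_{t-1}\not\subseteq M_t$.

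**Theorem 2.** *For any admissible $\mu$ and any $H\ge0$, every exact agent, including the original agent whenever it is exact, satisfies*

$$
\mathcal E_T\le(H+1)^3r_{\max}^2\Big(\log\frac1{w(\mu)}+m\log N\Big).
$$

*Moreover, if $m=0$ then (1) holds for every $H\ge3$.*

The second guarantee of YNH now follows without a regret bound.

**Corollary 3.** *Whenever Theorem 1 or Theorem 2 gives (1), and $k\ge1$, inequality (2) holds.*

### Proof Sketch

The Appendix contains the full proofs. Both follow the weight of the true specialist, which starts at $1$ and never exceeds $N$.

For the return-scored agent, the expected gain in log-weight from time $t$ to time $t+H+1$ is the relative entropy between the true and predicted laws of $G_t$. By Pinsker's inequality, this gain controls the squared value error. On each segment the gains telescope to at most $(H+1)\log N$.

For an exact agent there is one more step. The value estimate uses the specialists present at time $t$, whereas later updates also use those arriving inside the planning window. The discrepancy is controlled by the growth of $\log W_t$, which also telescopes.

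The argument of YNH assigns surrogate models to inactive specialists, splits and recombines relative entropies, maximises over the time at which the weights are taken, and compares expected losses of specialists. None of these steps is needed here.

## 5 Counterexamples

Throughout this section $r_{\max}=1$ and $k=0$. Unless stated otherwise, $H\ge1$ and all specialists are always active. In the first four examples the greedy action rule of YNH chooses the same actions as the true specialist's policy, so it does not matter which of the two generates the history.

**Wrong transitions.** Take one action and binary observations, with state $s_t=o_t$ and $s_0=0$. Specialist $i\in\{0,1\}$ predicts $s_t=i$ and $r_t=s_{t-1}$ with certainty. Specialist $0$ is true.

Both specialists predict every reward correctly, so the original agent keeps $\hat w_t=(\frac12,\frac12)$. Along the true history $V_0=0$ and $V_1=H$. Therefore

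$$
\mathcal E_T=\frac{TH^2}{4},\qquad\text{whereas (1) asserts}\qquad\mathcal E_T\le2H^3\log2.
$$

The assertion fails for all $T\ge6H$. Adding a third specialist that arrives and becomes true at time $T$ also refutes (2) with $k=1$, for large $T$.

This example locates the gap in the proof of YNH. That proof recombines one-step relative entropies into a single relative entropy over the segment, which requires the later weights to be posteriors of the earlier mixture. Here the one-step terms sum to $T\log2$, while the relative entropy over the segment is $\log2$.

**Different policies.** Take one observation and actions $\{0,1\}$, with reward equal to the action. Both specialists model this correctly, specialist $i$ always plays $i$, and specialist $1$ is true. The original agent's weights stay equal, so $\mathcal E_T=T(H+1)^2/4$. Scoring observations as well as rewards would therefore not be enough to restore (1).

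**Removals.** Take one action and one observation, so that the original agent is exact. The true specialist always predicts reward $0$. For $l=1,\dots,K$, specialist $l$ is active only at times $(l-1)H+1,\dots,lH$. It predicts reward $0$ up to time $lH$ and reward $1$ afterwards.

No specialist errs while active, so the two active weights are always equal. At its $s$-th active step, specialist $l$ has value $s$. With $T=KH$,

$$
\mathcal E_T=K\sum_{s=1}^H\frac{s^2}4\ge\frac{KH^3}{12}.
$$

For large $K$ this exceeds the bound $2H^3\log(K+1)$ in (1). Since $m=K-1$, the removal term of Theorem 2 is necessary up to a factor $O(\log N)$.

**Short horizons.** Take one action, one observation, three specialists and $T=2$. The true specialist always predicts reward $0$. The other two predict $0$ at time $1$ and $1$ afterwards. Both agents have uniform weights at times $1$ and $2$. For $H=1$,

$$
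\mathcal E_2=\Big(\frac23\Big)^2+\Big(\frac43\Big)^2=\frac{20}9>2\log3.
$$

For $H=0$ the error is positive and the right side of (1) is zero. So the range $H\ge2$ in Theorem 1 cannot be enlarged. The example also shows that (2) needs $k\ge1$.

**Off-policy histories.** Our convention for generating histories is also needed. Take one observation and two specialists whose policies always play action $0$. That action pays $0$ under one specialist and $\frac12$ under the other, while action $1$ pays $1$ under both.

The greedy rule always plays action $1$, so its history does not depend on which specialist is true. The two values differ by $(H+1)/2$. Whatever weights are used, one of the two choices of truth gives a cumulative error of at least $T(H+1)^2/16$ along that history.

## 6 Discussion and Conclusion

The guarantee of YNH fails because the agent's values depend on predictions that its loss never tests: transitions, the effects of other policies, and rewards after a specialist's removal. Scoring the return tests all three. It requires $H+1$ weights per specialist and the law of each specialist's return in addition to its mean. We have not evaluated this agent empirically, and our results do not bear on the experiments of YNH.

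One constant remains unsettled. For exact agents with $m=0$ and $H=2$, our argument gives a constant below $22$, while the printed constant is $16$.

## Appendix: Theoretical Results

Write $e_t=V_\xi(h_{<t})-V_{\mu_t}(h_{<t})$.

### Proof of Theorem 1

Fix a segment $[b,c]$ with true specialist $j$, so that $\tau_j=b$. The errors $e_b,\dots,e_c$ depend only on $h_{<c}$, so we may let $P_j$ generate all steps after $c$ as well. For $t\in[b,c]$, the return $G_t$ then has law $x_{t,j}$ given $h_{<t}$. In particular, (5) keeps the weight of $j$ positive almost surely, and we put $\alpha_t=\mathbb E\log v_{t,j}$. The means of $x_{t,j}$ and $x_t$ are $V_j(h_{<t})$ and $V_\xi(h_{<t})$, so (5) and (3) give

$$
\alpha_{t+H+1}-\alpha_t=\mathbb E\log\frac{x_{t,j}(G_t)}{x_t(G_t)}=\mathbb E\,D(x_{t,j}\|x_t)\ge\frac{2\,\mathbb E e_t^2}{(H+1)^2r_{\max}^2}.
$$

By Proposition 1, $\alpha_b=\dots=\alpha_{b+H}=0$ and $\alpha_t\le\log N$. By (4), the left sides therefore sum over $t\in[b,c]$ to at most $(H+1)\log N$. Adding the $k+1$ segments and using (7) proves the bound. Finally, $\frac12(H+1)^3\le2H^3$ for $H\ge2$. ∎

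### Proof of Theorem 2

**Part 1: Properties.** Cut the segments at the $m$ removal times. This gives $k+1+m$ intervals, on each of which the true specialist is fixed and no specialist leaves. By (7), it suffices to bound the error on each interval by $(H+1)^3r_{\max}^2\log N$.

Fix such an interval $[b,c]$, with true specialist $j$. After time $c$, keep the active set equal to $M_c$ and let $P_j$ generate the history. From time $b$ on, update the weights by (5) with $n=1$, $y_t=z_t$ and $x_{t,i}=P_i(\cdot\mid h_{<t})$. By exactness, these changes leave $e_b,\dots,e_c$ unchanged almost surely.

For $t\ge b$, Proposition 1 gives

$$
W_{t+1}=W_t+|M_{t+1}\setminus M_t|,
$$

so all later active totals are determined by $h_{<t}$. Identity (6) now holds on every continuation of $h_{<b}$, including those of probability zero.

Put $\alpha_t=\mathbb E\log v_{t,j}$ and $\beta_t=\mathbb E\log W_t$. We have $v_{\tau_j,j}=1$. From then on, (6) keeps $v_{t,j}$ positive almost surely and makes each increment $\alpha_{t+1}-\alpha_t$ an expected relative entropy, which is nonnegative. Hence

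$$
0\le\alpha_t\le\beta_t\le\log N\qquad(t\ge b).\tag{8}
$$

**Part 2: Bounding the error.** Fix $t\in[b,c]$, a history $h_{<t}$ of positive probability, and $d\in[0,H]$. Let $P_i$ and $\lambda$ also denote the laws of $z_t\cdots z_{t+d}$ obtained by iterating these kernels from $h_{<t}$. Let $\xi=\sum_{i\in M_t}\hat w_{t,i}P_i$. Applying (6) at steps $t,\dots,t+d$ gives

$$
v_{t+d+1,i}\,\lambda=v_{t,i}\,P_i\qquad(i\in M_t).\tag{9}
$$

Taking $i=j$ in (9) yields

$$
\mathbb E\,D(P_j\|\lambda)=\alpha_{t+d+1}-\alpha_t.
$$

Summing (9) over $M_t\subseteq M_{t+d}$ and using Proposition 1 yields $W_t\,\xi\le W_{t+d}\,\lambda$. Therefore

$$
\mathbb E\,D(\xi\|\lambda)\le\beta_{t+d}-\beta_t.
$$

Now set

$$
A_{t,d}=\mathbb E_\lambda r_{t+d}-\mathbb E_{P_j}r_{t+d},\qquad B_{t,d}=\mathbb E_\xi r_{t+d}-\mathbb E_\lambda r_{t+d},
$$

so that $e_t=\sum_{d=0}^H(A_{t,d}+B_{t,d})$. By (3), (4) and (8),

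$$
\sum_{t=b}^c\mathbb EA_{t,d}^2\le\frac{d+1}2\,r_{\max}^2\log N,\qquad \sum_{t=b}^c\mathbb EB_{t,d}^2\le\frac d2\,r_{\max}^2\log N.
$$

The triangle inequality for the norm $\big(\sum_{t=b}^c\mathbb EX_t^2\big)^{1/2}$ gives

$$
\sum_{t=b}^c\mathbb Ee_t^2\le C_H\,r_{\max}^2\log N,\qquad C_H=\frac12\Big(\sum_{d=0}^H\big(\sqrt{d+1}+\sqrt d\,\big)\Big)^2.
$$

By Cauchy–Schwarz, $C_H\le(H+1)\sum_{d=0}^H(2d+1)=(H+1)^3$, which proves the bound. For the last claim, $(H+1)^3\le2H^3$ when $H\ge4$, and

$$
C_3=2\big(2+\sqrt2+\sqrt3\big)^2<53<2\cdot3^3.\qquad∎
$$

### Proof of Corollary 3

Substitute (7) into (1) and use $k+1\le2k$. ∎
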